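# Longer Periods Make FedPAQ More Accurate: Near-Tight Excess Risk for Periodic Averaging with Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods such as FedPAQ save communication by averaging only once every $\tau$ local steps and by quantizing the uploads. Long periods are usually regarded as costing accuracy, so that $\tau=1$ would be best if rounds were free. We show that quantization reverses this. For least squares with $T$ iterations, the best worst-case excess risk is $\widetilde\Theta(1/\sqrt{T\tau})$. Thus $T$ rounds cannot beat $1/\sqrt T$, while $O(\log T)$ rounds with the same samples and the same quantizer achieve $\widetilde O(1/T)$. The lower bound holds for the standard low-precision quantizer and allows arbitrary server stepsizes, momentum and averaging. For smooth strongly convex losses, we show that FedPAQ with long periods matches the asymptotic risk of centralized empirical risk minimization up to a factor $O((1+q)\log^2\kappa)$. Here $q$ is the quantization variance and $\kappa$ the condition number. With short periods, this factor can grow linearly in $\kappa$.

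## 1 Introduction

In federated learning, a server fits a model to data that stay on many devices, and the uplink from these devices is the scarce resource. FedPAQ (Reisizadeh et al., 2020) samples $r$ nodes per round and protects the uplink in two ways:

(1) **Periodic averaging.** Each node runs $\tau$ steps of stochastic gradient descent (SGD) before it reports.

(2) **Quantization.** It reports an unbiased, coarsely rounded version of the change in its model.

For a fixed number $T$ of iterations, the guarantees for FedPAQ are best at $\tau=1$ (Remarks 1 and 3 of that paper). We ask whether this is a property of the method. *If rounds were free and the quantizer were fixed, should the nodes report after every step?* The answer is no, by a polynomial margin.

**Contributions.** We prove three results.

(1) For least squares, with no lower bound on the curvature, we obtain excess risk $\widetilde O(1/\sqrt{T\tau})$ for every unbiased quantizer with bounded relative variance. With enough participants, unmodified FedPAQ achieves $\widetilde O(1/T)$ in $O(\log T)$ rounds by halving its stepsize after each round.

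(2) We prove a lower bound that matches up to logarithms, including the dependence on the dimension, the quantization variance and the number of participants. It covers all local stepsize schedules in the stable range and all servers that form fixed linear combinations of the messages.

(3) For general smooth strongly convex losses, we replace the usual statistical term $(1+q)\operatorname{tr}(\Sigma)/(\mu rT)$ by $(1+q)\operatorname{tr}(H^{-1}\Sigma)/(rT)$, at the price of a factor $O(\log^2\kappa)$. Here $\mu$ is the strong convexity constant, and $H$ and $\Sigma$ are the Hessian and gradient covariance at the optimum.

**Related Work.** Haddadpour et al. (2021) added a server stepsize to FedPAQ and sharpened its analysis. Both analyses keep the product of local stepsize, period and smoothness constant below one. We show that the fast rate is unattainable in that regime. Basu et al. (2019) and Condat et al. (2024) also combine local steps with compression, using memory at the nodes, in order to save communication.

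Without quantization, averaged SGD has rate $O(1/T)$ on least squares regardless of conditioning (Bach and Moulines, 2013). The guarantees for local SGD on quadratics do not depend on the period (Woodworth et al., 2020). Growing periods and one-shot averaging are studied by Spiridonoff et al. (2021).

The closest work is that of Philippenko and Dieuleveut (2024). For $\tau=1$, they showed that compression destroys the alignment between the noise and the Hessian, so that the limiting risk can scale as $1/\mu$. Zhang et al. (2025) give spectral risk bounds for quantized regression, also without local steps. Error feedback can preserve the uncompressed asymptotic covariance (arXiv:2612.43280), but it requires nodes that keep state and return. We show that periodic averaging removes the obstruction with stateless nodes, and we determine how long the period must be.

Our proofs use several known tools. The bias–variance decomposition and the saturation of the SGD variance are standard (Bach and Moulines, 2013; Jain et al., 2018). Geometric stepsize decay for least squares was analyzed by Ge et al. (2019). Our potential function is a Moreau envelope of the loss.

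## 2 Federated Learning Setup

All nodes sample from one distribution, and the goal is to minimize the population risk
$$f(x)=\mathbb E_\xi\,\ell(x,\xi),\qquad x\in\mathbb R^p. \tag{1}$$
We write $x^*$ for a minimizer and $f^*=f(x^*)$. Every SGD step uses a fresh independent sample, and nodes keep no state between rounds. The identities of the $r$ participants are therefore irrelevant.

A run with $K$ rounds of period $\tau$ has $T=K\tau$ iterations and consumes $rT$ samples. We always compare periods at the same $r$ and $T$.

## 3 FedPAQ with Annealed Local Time

### 3.1 Periodic averaging

In round $k$, each participant $i$ starts from $x^{(i)}_{k,0}=x_k$ and computes
$$x^{(i)}_{k,t+1}=x^{(i)}_{k,t}-\eta_k\nabla\ell\big(x^{(i)}_{k,t},\xi^{(i)}_{k,t}\big),\qquad \Delta^{(i)}_k=x^{(i)}_{k,\tau}-x_k. \tag{2}$$
We call $h_k=\eta_k\tau$ the *local time* of the round.

### 3.2 Quantized message-passing

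The node uploads $Q(\Delta_k^{(i)})$, where $Q$ uses fresh randomness at every call.

**Example 1** (Low-precision quantizer; Alistarh et al., 2017). Independently for each $i$, round $x_i$ without bias to one of the two nearest multiples of $\|x\|/s$, where $s\ge1$ is the number of levels. Coordinate $i$ has variance at most $|x_i|\|x\|/s$. The total variance is thus at most $q\|x\|^2$ with $q=\sqrt p/s$.

**Example 2** (Random sparsifier). Keep each coordinate independently with probability $1/(1+q)$ and multiply it by $1+q$. Coordinate $i$ has variance $qx_i^2$.

### 3.3 Algorithm update

The server sets
$$x_{k+1}=x_k+\frac{\gamma_k}{r}\sum_{i=1}^r Q\big(\Delta_k^{(i)}\big). \tag{3}$$
FedPAQ is the case $\gamma_k=1$. Given $\beta\in[0,1]$ and the constant $L$ of Assumption 2 below, we use the schedule
$$R_k=\frac{(1+\beta)^{K-k}}{L},\qquad \eta_k=\min\Big\{\frac1L,\frac{R_{k+1}}\tau\Big\},\qquad \gamma_k=\beta\max\Big\{1,\frac{LR_{k+1}}\tau\Big\}. \tag{4}$$
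It first lowers the server stepsize and then lowers the local time. Note that $h_k\le R_{k+1}$ and $\gamma_kh_k=\beta R_{k+1}=R_k-R_{k+1}$.

## 4 Convergence Analysis

We first give the upper and lower bounds for least squares and then treat general losses. The proofs are in the supplementary material.

**Assumption 1.** For all $x$, we have $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$.

**Assumption 2.** The samples are $\xi=(a,y)$ and the loss is $\ell(x,\xi)=\frac12(\langle a,x\rangle-y)^2$. With $H=\mathbb E\,aa^\top$ and $\varepsilon=y-\langle a,x^*\rangle$,
$$\mathbb E\big[\|a\|^2aa^\top\big]\preceq LH,\qquad \mathbb E\big[\varepsilon^2aa^\top\big]\preceq\sigma^2H,\qquad \|x_0-x^*\|\le D.$$

These are the conditions of Bach and Moulines (2013). The first holds whenever $\|a\|^2\le L$. The model may be misspecified, and $H$ may be singular.

**Challenges in analyzing long periods.** Consider an eigendirection of $H$ with curvature $\lambda$. After local time $h$, the update contains a fraction of order $\min\{1,h\lambda\}$ of the error in that direction. Its noise there has variance of order $\eta\sigma^2\min\{1,h\lambda\}$.

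The quantizer can spread the total noise over all directions. For small $h$, noise from the steep directions therefore drowns the signal in the flat ones. For large $h$, the steep directions saturate while the flat signal keeps growing. However, a large local time also leaves a large error in the steep directions. The schedule must therefore visit every scale, and the analysis must control the error that quantization moves between scales.

### 4.1 Least-squares setting

Define
$$V=\frac{(1+q)\sigma^2p}{rT},\qquad \Lambda=\log_2T,\qquad \bar\gamma=\min\Big\{1,\frac{r}{12(1+q)}\Big\}. \tag{5}$$

**Theorem 1** (Upper bound). *Let Assumptions 1 and 2 hold, and run (2)–(4).*

*(a) If $T\ge2$ and $K\ge\Lambda/\bar\gamma$, then for a suitable $\beta$,*
$$\mathbb Ef(x_K)-f^*\le 16\Lambda^2V+10\sqrt{\frac{\Lambda VLD^2}{\max\{p,\tau\}}}+\frac{2\Lambda LD^2}{\bar\gamma T}. \tag{6}$$

*(b) If $r\ge12(1+q)$, $K=\lfloor\log_2\tau\rfloor+1$ and $\beta=1$, then every $\gamma_k$ equals $1$, and*
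$$\mathbb Ef(x_K)-f^*\le 8K(K+2)V+\frac{2KLD^2}{T}. \tag{7}$$

**Remark 1.** Part (b) is unmodified FedPAQ with $\eta_k=2^{K-1-k}/(L\tau)$. It needs no knowledge of $H$, $\sigma$ or $D$.

### 4.2 Lower bound

A *linear method* requests messages $m_1,\dots,m_M$ in sequence. For message $j$, a node starts from
$$z_j=x_0+\sum_{l<j}C_{jl}m_l,$$
runs $\tau_j$ SGD steps with stepsizes $\eta_{j,t}\in[0,2/L]$, and returns its quantized displacement. The output is $\hat x=x_0+\sum_jC_jm_j$. The periods, stepsizes and coefficients are deterministic. They may depend on $H$ but not on $x^*$.

Scalar coefficients cover (3), server momentum and every weighted average of server iterates. Matrix coefficients also cover preconditioning at the server. A constant stepsize above $2/L$ makes SGD diverge on some instances of Assumption 2.

**Theorem 2** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $p$ be even and $0<V\le LD^2/p$. Let $Q$ be the quantizer of Example 1 with $p\ge2^{13}s^2$ and $q=\sqrt p/s$, or that of Example 2 with $q\ge1$. Consider a linear method with scalar coefficients such that $\sum_j\tau_j\le rT$ and $\sum_t\eta_{j,t}\le B/L$ for every $j$. Then some distribution satisfying Assumption 2 has*
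$$\mathbb Ef(\hat x)-f^*\ge c\left(V+\sqrt{\frac{VLD^2}{\max\{p,B\}}}\right). \tag{8}$$
*For Example 1 with $s=1$, and for Example 2, the same holds with matrix coefficients.*

**Remark 2.** Every linear method with period at most $\tau$ satisfies the condition with $B=2\tau$. Hence (8) matches the first two terms of (6) up to logarithms. The third term is at most $2\Lambda$ times the square root in (8), taken with $B=\tau$, once
$$\frac{T}{\max\{p,\tau\}}\ge\frac{rLD^2}{\bar\gamma^2(1+q)\sigma^2p}.$$
For fixed problem constants and $1\le\tau\le\bar\gamma T/\Lambda$, the optimal worst-case risk of linear methods is therefore
$$\widetilde\Theta\Big(\frac1{\sqrt{T\tau}}\Big)=\widetilde\Theta\Big(\frac{\sqrt K}{T}\Big).$$
It *increases* with the number of rounds.

**Remark 3.** For $B=p$, the hard instance has $\|H\|=L/p$. The customary restriction $\eta\tau\|H\|\le1$ thus forces risk $\Omega(1/\sqrt T)$, however large $\tau$ is. The gain comes from long local time and not merely from putting more samples into each message.

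### 4.3 Strongly convex setting

**Assumption 3.** The function $f$ is $\mu$-strongly convex and has a Lipschitz Hessian. The gradients $\nabla\ell(\cdot,\xi)$ are unbiased and $L$-Lipschitz, and $\mathbb E\|\nabla\ell(x^*,\xi)\|^4<\infty$. The quantizer satisfies $\mathbb E\|Q(x)-x\|^4\le(1+q)^2\|x\|^4$.

Regularized logistic regression with bounded features satisfies the conditions on the loss. In Example 1, the coordinate errors are independent and bounded by $\|x\|$, so the fourth moment is at most $(q^2+q)\|x\|^4$.

Let $H=\nabla^2f(x^*)$, let $\Sigma$ be the covariance of $\nabla\ell(x^*,\xi)$, and let $\kappa=L/\mu$.

**Theorem 3** (Strongly convex loss). *Let Assumptions 1 and 3 hold, with $r\ge100(1+q)$. Put $J=\lceil\log_2(3\kappa)\rceil$ and take an integer $N\ge J$. Run FedPAQ for $K=N+1$ rounds with*
$$\gamma_k=1,\qquad\eta_k=2^{-k}/L,\qquad \tau_k=2^{\min\{k+J,\,N\}},\qquad T=\textstyle\sum_k\tau_k.$$
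*Then, as $N\to\infty$ with the problem fixed,*
$$\mathbb Ef(x_K)-f^*\le (J+3)^2(1+q)\frac{\operatorname{tr}(H^{-1}\Sigma)}{rT}+O(T^{-3/2}). \tag{9}$$

**Remark 4.** The classical benchmark for $rT$ centralized samples is $\operatorname{tr}(H^{-1}\Sigma)/(2rT)$ (Polyak and Juditsky, 1992). Theorem 3 is within $O((1+q)\log^2(2\kappa))$ of it on every instance.

Short local times cannot achieve this. The losses of Section 8 satisfy Assumption 3 and have $\operatorname{tr}(H^{-1}\Sigma)=\sigma^2p$. For $B=p$, $\lambda=L/p$ and large $T$, inequality (14) there shows that the methods of Theorem 2 lose a factor $\Omega(q\kappa/p)$.

## 5 Discussions

For small target risk $\epsilon$, these results leave no worst-case trade-off between communication and computation on least squares. A bounded period needs $\Omega(\epsilon^{-2})$ iterations and rounds. Theorem 1(b) needs $\widetilde O(\epsilon^{-1})$ iterations and $O(\log(1/\epsilon))$ rounds. If $r$ is too small for Theorem 1(b) or Theorem 3, the server can hold its model fixed for $O((1+q)/r)$ rounds and pool the messages.

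The results have limits. We do not know whether the logarithmic factors are necessary, and we do not match the last term of (6). The lower bound does not cover nonlinear servers, error feedback, or quantizers adapted to $H$. All three theorems concern a single pass over identically distributed data.

## 6 Conclusion

Once uploads are quantized, periodic averaging has a statistical role. Local steps equalize the directions of an update before the quantizer mixes them. On least squares this improves the rate by a factor $\sqrt\tau$, which is optimal among linear methods up to logarithms. On strongly convex losses it reduces the effect of conditioning on the leading term to a squared logarithm.

---

# Supplementary Materials

## 7 Proof of Theorem 1

**Additional notations.** Write $e_k=x_k-x^*$, $\rho=(1+q)/r$ and
$$A=I-(I-\eta H)^\tau,\qquad W(R)=H(I+RH)^{-1}\preceq I/R.$$
Assumption 2 gives $(\operatorname{tr}H)^2\le\mathbb E\|a\|^4\le L\operatorname{tr}H$, so $\operatorname{tr}H\le L$. If $\eta_tz\in[0,1]$ for all $t$ and $h=\sum_t\eta_t$, then
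$$\tfrac12\min\{1,hz\}\le\frac{hz}{1+hz}\le1-\prod_t(1-\eta_tz)\le\min\{1,hz\}. \tag{10}$$

The first lemma shows that the variance of an update saturates. The second describes how the weights $W(R)$ change over a round.

**Lemma 1.** *Under Assumption 2, let $\Delta$ be the displacement after $\tau$ steps of size $\eta\le1/L$ from $x^*+e$. Then $\mathbb E\Delta=-Ae$ and*
$$\mathbb E\|\Delta+Ae\|^2\le4\eta L\,e^\top Ae+4\eta\sigma^2\operatorname{tr}A.$$

**Lemma 2.** *Let $0\preceq H\preceq LI$, $\eta\le1/L$, $h=\eta\tau\le R$ and $\gamma\in[0,1]$. Put $W'=W(R+\gamma h)$. Then*
$$(I-\gamma A)^2W(R)\preceq(I-\gamma A)W',\qquad \frac AR\preceq\frac hRW'+2AW',\qquad \frac{A^2}R\preceq3AW'.$$

We now combine the lemmas. Suppose that $\gamma_0\le\bar\gamma$, so that $\gamma_k\le1$ and $\gamma_k\rho\le1/12$ for all $k$. Let $d=\min\{p,\tau\}$. By (10), $\operatorname{tr}A\le d$.

Fix a round $k$ and drop its index. Put $R=R_{k+1}$, so that $W'=W(R_k)$. Given $e=e_k$, the messages are independent with mean $-Ae$. By Assumption 1, their average has variance at most $\rho(\|Ae\|^2+\mathbb E\|\Delta+Ae\|^2)$. Therefore
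$$
\begin{aligned}
\mathbb E\big[e_{k+1}^\top W(R)e_{k+1}\mid e\big]
&\le e^\top(I-\gamma A)^2W(R)e+\frac{\gamma^2\rho}{R}\big(e^\top A^2e+4\eta L\,e^\top Ae+4\eta\sigma^2d\big)\\
&\le\Big(1+\frac{4\gamma^2\rho\eta Lh}{R}\Big)e^\top W'e-\gamma(1-11\gamma\rho)\,e^\top AW'e+\frac{4\gamma^2\rho\eta\sigma^2d}{R}.
\end{aligned}
$$
The middle term is nonpositive, and $\gamma h/R=\beta$. Hence $\Phi_k=\mathbb E\,e_k^\top W(R_k)e_k$ satisfies
$$\Phi_{k+1}\le(1+4\rho\beta L\gamma_k\eta_k)\Phi_k+\frac{4\rho\beta\sigma^2d}{\tau}\gamma_k. \tag{11}$$

Let $\theta=(1+\beta)^K$. Telescoping $\gamma_kh_k=R_k-R_{k+1}$ gives $\sum_kL\gamma_k\eta_k\le\theta/\tau$. Since $\gamma_k\le\beta+L\gamma_k\eta_k$, we also have $\sum_k\gamma_k\le\beta K+\theta/\tau$. Moreover $\beta\theta/\tau\le2\gamma_0$, so the product of the growth factors in (11) is at most $\exp(8\rho\gamma_0)\le\exp(2/3)<2$.

At the two ends of the run, $\Phi_0\le LD^2/\theta$ and $W(R_K)=W(1/L)\succeq H/2$. Also $\beta K\le\log_2\theta$, because $\beta\le\log_2(1+\beta)$ on $[0,1]$. With $V'=\rho\sigma^2d/T$, we obtain
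$$\mathbb Ef(x_K)-f^*\le\Phi_K\le\frac{2LD^2}\theta+8V'\log_2\theta\,\Big(\log_2\theta+\frac\theta\tau\Big). \tag{12}$$
Note that $V'\le V$ and $V'/\tau=V/\max\{p,\tau\}$.

For part (b), $LR_1=2^{K-1}\le\tau$, so $\gamma_k=1=\bar\gamma$. Substituting $\theta=2^K\in(\tau,2\tau]$ in (12) gives (7).

For part (a), choose
$$\theta_1=\sqrt{\frac{\tau LD^2}{\Lambda V'}},\qquad \theta=\min\Big\{\frac{\bar\gamma T}\Lambda,\ \max\{\tau,\theta_1\}\Big\},\qquad\beta=\theta^{1/K}-1,$$
with $\theta_1=\infty$ if $\sigma=0$. The condition on $K$ gives $\tau\le\theta\le T$ and $\beta\in[0,1]$. Hence $\beta\le\Lambda/K$ and $\gamma_0\le\beta\theta/\tau\le\bar\gamma$, so (12) applies. The bounds $1/\theta\le\Lambda/(\bar\gamma T)+1/\theta_1$ and $\theta/\tau\le1+\theta_1/\tau$ now give (6). ∎

### 7.1 Proof of Lemma 1

Let $M_t=I-\eta a_ta_t^\top$. The local error after $t$ steps is $u_t+v_t$, where
$$u_{t+1}=M_tu_t,\quad u_0=e,\qquad\qquad v_{t+1}=M_tv_t+\eta\varepsilon_ta_t,\quad v_0=0.$$
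Optimality of $x^*$ gives $\mathbb E\,\varepsilon a=0$. Thus $\mathbb Ev_\tau=0$ and $\mathbb Eu_\tau=(I-A)e$, which proves the first claim.

By Assumption 2 and $\eta L\le1$, we have $\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-\eta\,\mathbb E\,u_t^\top Hu_t$. Summing and applying Jensen's inequality,
$$\eta\sum_{t<\tau}\mathbb E\,u_t^\top Hu_t\le\|e\|^2-\|(I-A)e\|^2\le2e^\top Ae. \tag{13}$$

Next,
$$u_{t+1}-\mathbb Eu_{t+1}=(I-\eta H)(u_t-\mathbb Eu_t)-\eta(a_ta_t^\top-H)u_t.$$
The last term is conditionally centered and has second moment at most $\eta^2L\,\mathbb E\,u_t^\top Hu_t$. By (13), $\mathbb E\|u_\tau-\mathbb Eu_\tau\|^2\le2\eta L\,e^\top Ae$.

Finally, $v_\tau=\eta\sum_tM_{\tau-1}\cdots M_{t+1}\varepsilon_ta_t$. The summands are orthogonal, since $\varepsilon_ta_t$ is centered and independent of later samples. Let $\Pi_j$ be a product of $j$ independent copies of $M_0$. It has the same law as $\Pi_j^\top$, so
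$$\mathbb E\|v_\tau\|^2\le\eta^2\sigma^2\sum_{j<\tau}\mathbb E\operatorname{tr}(\Pi_j^\top H\Pi_j)\le2\eta\sigma^2\operatorname{tr}A.$$
The last step sums (13) as $e$ ranges over an orthonormal basis. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ finishes the proof. ∎

### 7.2 Proof of Lemma 2

All the matrices are functions of $H$ and the claims are trivial on its kernel. Fix an eigenvalue $\lambda>0$, and let $\alpha,w,w'$ be the corresponding eigenvalues of $A,W(R),W'$. By $h\le R$ and (10),
$$\frac w{w'}=1+\frac{\gamma h\lambda}{1+R\lambda}\le1+\gamma\alpha.$$
Hence $(1-\gamma\alpha)w\le w'$, which gives the first claim. Using $\alpha\le\min\{1,h\lambda\}$,
$$\frac{\alpha}{Rw'}=\frac{\alpha}{R\lambda}+\alpha\,\frac{R+\gamma h}R\le\frac hR+2\alpha\le3.$$
This gives the other two. ∎

## 8 Proof of Theorem 2

Assume without loss of generality that $x_0=0$. Fix $0<\mu\le\lambda\le L/p$, to be chosen later. For $l\le p/2$, let $u_l$ and $w_l$ be supported on coordinates $2l-1,2l$, with entries $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ respectively. Define
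$$a=\sum_l\big(\pm\sqrt\lambda\,u_l\pm\sqrt\mu\,w_l\big),\qquad y=\langle a,x^*\rangle+\sigma g,\qquad x^*\in\{Dw_1,\dots,Dw_{p/2}\}.$$
The signs are independent and uniform, and $g$ is an independent standard Gaussian.

Then $\|a\|^2\le L$, so Assumption 2 holds, and $a_i^2\le2\lambda$ for every coordinate. Let $P$ be the projection onto the span of the $w_l$. We have $P_{ii}=1/2$ and $H=\lambda(I-P)+\mu P$. For a sequence of local stepsizes, put $\alpha(z)=1-\prod_t(1-\eta_tz)$. Inequality (10) applies because $\eta_t\lambda\le2/p\le1$.

**Lemma 3.** *Let $Q$ be as in Theorem 2. Let $\Delta$ be the displacement after $\tau$ steps with sizes in $[0,2/L]$, from any starting point. There is an absolute constant $c_1>0$ such that, with*
$$v_i=\mathbb E\big(Q_i(\Delta)-\Delta_i\big)^2,\qquad \nu=\frac{c_1q\sigma^2\alpha(\lambda)^2}{\lambda\tau},$$
*we have $\frac1p\sum_iv_i\ge\nu$. For Example 1 with $s=1$, and for Example 2, we have $v_i\ge\nu$ for every $i$.*

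Discard messages whose stepsizes are all zero, and attach the index $j$ to $\alpha$ and $\nu$. With $A_j=\alpha_j(\lambda)(I-P)+\alpha_j(\mu)P$, we have
$$m_j=-A_jz_j+(A_jx^*+\zeta_j),$$
where the $\zeta_j$ are martingale differences. Each $z_j$ is linear in the earlier messages. By induction,
$$\hat x=\sum_jG_j\big(\alpha_j(\mu)x^*+\zeta_j\big)$$
for deterministic matrices $G_j$ that do not depend on $x^*$. If the coefficients are scalar, each $PG_j$ is a multiple of $P$.

Given $\Delta$, the quantization errors are centered and independent across coordinates. Thus $\mathbb E\zeta_j\zeta_j^\top$ dominates the diagonal matrix of their variances. Lemma 3 yields
$$\mathbb E\|PG_j\zeta_j\|^2\ge\nu_j\|PG_j\|_F^2\ge\nu_j\sum_lc_{jl}^2,\qquad c_{jl}=w_l^\top G_jw_l.$$
For scalar coefficients this uses $P_{ii}=1/2$ and the bound on the average of the $v_i$. For matrix coefficients it uses the bound on each $v_i$.

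Now take $x^*$ uniformly among its $p/2$ values. By orthogonality of the $\zeta_j$,
$$
\begin{aligned}
\mathbb E\|P(\hat x-x^*)\|^2&\ge\sum_{l=1}^{p/2}\Big[\frac{2D^2}p\Big(1-\sum_j\alpha_j(\mu)c_{jl}\Big)^2+\sum_j\nu_jc_{jl}^2\Big]\\
&\ge\Big(\frac1{D^2}+\frac2p\sum_j\frac{\alpha_j(\mu)^2}{\nu_j}\Big)^{-1}.
\end{aligned}
$$
The second step applies Cauchy–Schwarz to $1=(1-\sum_j\alpha_j(\mu)c_{jl})+\sum_j\alpha_j(\mu)c_{jl}$.

Let $\chi=\max_j\alpha_j(\mu)/\alpha_j(\lambda)$. Since $\sum_j\tau_j\le rT$ and $q\ge(1+q)/2$, the second term in the last parentheses is at most $4\lambda\chi^2/(c_1V)$. Also $f(x)-f^*\ge\frac\mu2\|P(x-x^*)\|^2$. Hence, for at least one value of $x^*$,
$$\mathbb Ef(\hat x)-f^*\ge\frac14\min\Big\{\mu D^2,\ \frac{c_1V\mu}{4\lambda\chi^2}\Big\}. \tag{14}$$
By (10), $\chi\le2\mu/\lambda$ whenever $\lambda\le L/B$.

It remains to choose $\lambda$ and $\mu$. Put $U=LD^2/\max\{p,B\}$.

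- If $V\le U$, take $\lambda=U/D^2$ and $\mu=\lambda\sqrt{V/U}$. Both entries of the minimum are at least a constant times $\sqrt{UV}$, and $\sqrt{UV}\ge V$.
- If $V>U$, take $\mu=\lambda=V/D^2\le L/p$, so that $\chi=1$. Both entries are at least a constant times $V$, and $V\ge\sqrt{UV}$.

In either case (8) follows. ∎

### 8.1 Proof of Lemma 3

Write $\alpha=\alpha(\lambda)$, which we may assume positive, and $h=\sum_t\eta_t$. Define
$$M_t=I-\eta_ta_ta_t^\top,\qquad b_t=\eta_tM_{\tau-1}\cdots M_{t+1}a_t,\qquad \hat A=I-M_{\tau-1}\cdots M_0=\sum_tb_ta_t^\top,$$
where the last identity is a telescoping sum. From a starting point $z$,
$$\Delta=-\hat A(z-x^*)+\sigma\sum_tg_tb_t.$$
Given the features, $\Delta_i$ is therefore Gaussian. By Cauchy–Schwarz, its variance satisfies
$$\sigma^2\sum_tb_{t,i}^2\ge\frac{\sigma^2\hat A_{ii}^2}{2\lambda\tau}.$$

*Many coordinates have large variance.* Since $\|M_t\|\le1$, we have $0\le\hat A_{ii}\le2$. Also $\mathbb E\hat A_{ii}=(\alpha(\lambda)+\alpha(\mu))/2\ge\alpha/2$. Each row of $M_{\tau-1}\cdots M_{t+1}$ has norm at most one and is independent of $a_t$, so $\mathbb Eb_{t,i}^2\le\eta_t^2\lambda$. The triangle inequality and (10) give
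$$(\mathbb E\hat A_{ii}^2)^{1/2}\le\min\{2,\sqrt2\lambda h\}\le4\alpha.$$
Let $\mathcal I=\{i:\hat A_{ii}\ge\alpha/4\}$. By the Paley–Zygmund inequality, $\Pr(i\in\mathcal I)\ge2^{-8}$.

The law of $a$ is invariant under permuting the coordinate pairs and under swapping within a pair. Thus, for every $i$,
$$\Pr\big(i\in\mathcal I,\ |\mathcal I|\ge2^{-9}p\big)=\frac1p\,\mathbb E\big[|\mathcal I|\,\mathbf 1\{|\mathcal I|\ge2^{-9}p\}\big]\ge2^{-9}.$$

*Many coordinates are large.* Put $\delta^2=2^{-11}\sigma^2\alpha^2/(\lambda\tau)$. Given the features, each coordinate in $\mathcal I$ has standard deviation at least $8\delta$. Whatever its mean, it lies in $(-\delta,\delta)$ with probability at most $1/10$. By Markov's inequality, more than half of these coordinates do so with probability at most $1/5$. With $\pi_0=2^{-10}$, the event
$$E_i=\big\{|\Delta_i|\ge\delta,\ \text{and at least }\pi_0p\text{ coordinates have magnitude at least }\delta\big\}$$
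therefore has probability at least $\frac7{10}2^{-9}\ge\pi_0$.

*Quantization variance.* For Example 2, $v_i=q\,\mathbb E\Delta_i^2\ge q\pi_0\delta^2$.

For Example 1, at most $4s^2\le\pi_0p/2$ coordinates exceed $\|\Delta\|/(2s)$ in magnitude. Every other coordinate has conditional variance
$$|\Delta_i|\Big(\frac{\|\Delta\|}s-|\Delta_i|\Big)\ge\frac{|\Delta_i|\|\Delta\|}{2s}.$$
On $E_i$ this is at least $\delta^2\sqrt{\pi_0p}/(2s)$. Summing over $i$,
$$\sum_iv_i\ge(\pi_0p-4s^2)\frac{\delta^2\sqrt{\pi_0p}}{2s}\ge\frac{\pi_0^{3/2}}4\,pq\delta^2.$$

Finally, let $s=1$, and let $n_i$ be the norm of $\Delta$ with coordinate $i$ removed. Since $\pi_0p\ge8$, on $E_i$ we have $n_i^2\ge\pi_0p\delta^2/2\ge4\delta^2$. The conditional variance is then
$$|\Delta_i|(\|\Delta\|-|\Delta_i|)=\frac{|\Delta_i|n_i^2}{\|\Delta\|+|\Delta_i|}\ge\frac{|\Delta_i|n_i^2}{n_i+2|\Delta_i|}\ge\frac{\delta n_i^2}{n_i+2\delta}\ge\frac{\delta n_i}2.$$
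Hence $v_i\ge\pi_0^{3/2}q\delta^2/4$ for every $i$. ∎

## 9 Proof of Theorem 3

We keep the notation $e_k,\rho,A,W(R)$ of Section 7. Write $\Gamma=\operatorname{tr}(H^{-1}\Sigma)$ and $\|X\|_m=(\mathbb E\|X\|^m)^{1/m}$. Constants in $O(\cdot)$ may depend on the problem, and hence on $J$, but not on $k$ or $N$. The local times are $h_k=2^{\min\{J,N-k\}}/L$. The gradient step $\Psi(x)=x-\eta\nabla f(x)$ fixes $x^*$ and is $(1-\eta\mu)$-Lipschitz.

We use the standard smoothness inequality for fourth moments. If $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2. \tag{15}$$
Indeed, with $u=\|X\|_4$ and $w=\|Y\|_4$, expansion and Hölder's inequality give
$$\mathbb E\|X+Y\|^4\le u^4+6u^2w^2+4uw^3+w^4\le(u^2+4w^2)^2.$$

The next lemma compares local SGD with gradient descent, a device also used by Reisizadeh et al. (2020), and then linearizes it.

**Lemma 4.** *Run $\tau$ steps of size $\eta$, with $\eta\tau\le2^J/L$, from a random point $x=x^*+e$ with $\|e\|_4<\infty$. For sufficiently small $\eta$, the following hold.*

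*(i) $\|x+\Delta-\Psi^\tau(x)\|_4=O\big(\sqrt\eta\,(1+\|e\|_4)\big)$.*

*(ii) If $\|e\|_4=O(\sqrt\eta)$, then $\Delta=-Ae+v+\omega$ with $\|\omega\|_2=O(\eta)$. The vector $v$ depends only on the fresh samples, is centered, and satisfies $\mathbb E\|v\|^2\le\eta\Gamma$.*

**Fourth moments.** Let $Z_k$ be the average of the $r$ quantization errors in round $k$. By (15) and Assumption 3,
$$\|Z_k\|_4\le2\sqrt\rho\,\|\Delta\|_4\le\|\Delta\|_4/5.$$
Since $\|\Psi^\tau(x)-x\|\le2\|e\|$, Lemma 4(i) gives, for all $k$ beyond a fixed index,
$$\|e_{k+1}\|_4\le\Big(\exp(-\mu h_k)+\frac25+O(\sqrt{\eta_k})\Big)\|e_k\|_4+O(\sqrt{\eta_k}).$$
For $k\le N-J$ we have $\mu h_k\ge3$, so $\exp(-\mu h_k)\le1/20$. The factor in parentheses is then at most $1/2$ for $k\ge k_*$, where $k_*$ does not depend on $N$.

For large $N$, the first $k_*$ rounds do not depend on $N$, and they produce finite fourth moments. Because $1/2<1/\sqrt2$, it follows that $\|e_k\|_4=O(\sqrt{\eta_k})$ for $k\le N-J$. The remaining $J+1$ rounds change only the constant.

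**One round.** The error $Z_k$ is centered given the updates, and $\mathbb E\|Z_k\|^2\le(q/r)\mathbb E\|\Delta\|^2$. The vectors $v$ of different nodes are independent of each other and of $e_k$. By Lemma 4(ii), for $k\ge k_*$ and any $W\succeq0$ that commutes with $H$,
$$\mathbb E\,e_{k+1}^\top We_{k+1}\le\mathbb E\,e_k^\top(I-A)^2We_k+\|W\|\Big(\rho\,\mathbb E\|Ae_k\|^2+\rho\eta_k\Gamma+O(\eta_k^{3/2})\Big). \tag{16}$$
The terms involving $\omega$ were bounded by Cauchy–Schwarz.

**Growing periods.** For $k_*\le k<N-J$, take $W=I$. Since $\|I-A\|\le1/20$, $\|A\|\le1$ and $\rho\le1/100$,
$$\mathbb E\|e_{k+1}\|^2\le\tfrac14\mathbb E\|e_k\|^2+\rho\eta_k\Gamma+O(\eta_k^{3/2}).$$
Unrolling with $\eta_k=2^{-k}/L$ gives $\mathbb E\|e_k\|^2\le4\rho\eta_k\Gamma+O(\eta_k^{3/2})$ at $k=N-J$.

**Fixed period.** For $N-J\le k\le N+1$, put $R_k=2^{N+1-k}/L$ and $\Phi_k=\mathbb E\,e_k^\top W(R_k)e_k$. The previous step gives
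$$\Phi_{N-J}\le2\rho\Gamma2^{-N}+O(2^{-3N/2}).$$
In the remaining rounds, $h_k=R_{k+1}$ and $\eta_k/R_{k+1}=2^{-N}$. Apply (16) with $W=W(R_{k+1})$, and then Lemma 2 with $\gamma=1$. As $3\rho\le1$,
$$\Phi_{k+1}\le\Phi_k+\rho\Gamma2^{-N}+O(2^{-3N/2}).$$
After these $J+1$ rounds, $\Phi_K\le(J+3)\rho\Gamma2^{-N}+O(2^{-3N/2})$.

The Lipschitz Hessian and $W(1/L)\succeq H/2$ give
$$\mathbb Ef(x_K)-f^*\le\Phi_K+O(\mathbb E\|e_K\|^3)=\Phi_K+O(2^{-3N/2}).$$
Since $T\le(J+2)2^N$, inequality (9) follows. ∎

### 9.1 Proof of Lemma 4

Let $y_t$ be the local iterates and $\zeta_t=\nabla\ell(x^*,\xi_t)$. The gradient noise at step $t$ equals $\zeta_t+n_t$, where $n_t$ is conditionally centered and $\|n_t\|\le2L\|y_t-x^*\|$.

Put $d_t=y_t-\Psi^t(x)$ and $\delta=\max_{t\le\tau}\|d_t\|_4$, which is finite. Then $\|y_t-x^*\|_4\le\|e\|_4+\delta$. Since $\Psi$ is nonexpansive, (15) gives
$$\|d_{t+1}\|_4^2\le\|d_t\|_4^2+4\eta^2\big(\|\zeta_0\|_4+2L\|e\|_4+2L\delta\big)^2.$$
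Summing over $t$ yields
$$\delta\le2\eta\sqrt\tau\,\big(\|\zeta_0\|_4+2L\|e\|_4+2L\delta\big).$$
We have $\eta\sqrt\tau=O(\sqrt\eta)$. For small $\eta$, the term in $\delta$ can be absorbed into the left side, which proves (i).

Under the hypothesis of (ii), it follows that $\max_t\|y_t-x^*\|_4=O(\sqrt\eta)$. Write
$$y_{t+1}-x^*=(I-\eta H)(y_t-x^*)-\eta\zeta_t-\eta n_t-\eta\big(\nabla f(y_t)-H(y_t-x^*)\big)$$
and unroll the recursion. The initial error contributes $-Ae$ to $\Delta$. The terms $\zeta_t$ contribute $v=-\eta\sum_t(I-\eta H)^{\tau-1-t}\zeta_t$, and
$$\mathbb E\|v\|^2\le\eta^2\operatorname{tr}\Big(\Sigma\sum_{j\ge0}(I-\eta H)^{2j}\Big)\le\eta\Gamma.$$

The terms $n_t$ are martingale differences, so their contribution has $\|\cdot\|_2$-norm $O(\eta\sqrt\tau\cdot\sqrt\eta)=O(\eta)$. By the Lipschitz Hessian, the last terms contribute $O(\eta\tau\max_t\|y_t-x^*\|_4^2)=O(\eta)$ in the same norm. These two contributions form $\omega$, which proves (ii). ∎
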